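# On the Number of Evaluations Required by the Fletcher–Reeves Reset Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kawamura and Volz proved that the Fletcher–Reeves reset method in $n$ variables converges $n$-step quadratically when its one-dimensional searches become increasingly accurate. They left open how far the cost of the searches can be reduced. We show that $2n$ evaluations are necessary and sufficient for a cycle to square the error near the minimizer. Necessity holds on almost every strictly convex quadratic, for all deterministic searches that keep no information across a reset, use a bounded number of arithmetic operations, norms, and comparisons, and take step sizes bounded away from zero and infinity. For cycles of $n$ iterations, a worst-case version holds without the last two restrictions. Sufficiency requires no search at all: given an upper bound on the Hessian, an explicit recursion for the step size yields global and $2n$-step quadratic convergence on uniformly convex $C^3$ functions.**

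## I. Introduction

Conjugate gradient reset methods with exact one-dimensional search converge $n$-step quadratically [3]. This rate was extended to searches of increasing accuracy by Klessig and Polak [12] for the Polak–Ribière method and by Kawamura and Volz [11] for the Fletcher–Reeves method [6] (see also [14]). The authors of [11] single out the evaluations at trial step sizes as the more serious drawback of their algorithm and call for further work on it. This paper determines, for a broad class of searches, how many evaluations are needed.

Let $f:E_n\to E_1$ be twice continuously differentiable, with gradient $g$, minimizer $z$, and Hessian $Q$ satisfying $\mu I\le Q(x)\le\lambda I$ for all $x$, where $0<\mu<\lambda$. Put $\kappa=\lambda/\mu$ and $g_i=g(x_i)$. A *cycle* of the Fletcher–Reeves method starts with $p_0=-g_0$ and continues until the next reset with

$$x_{i+1}=x_i+\alpha_ip_i, \tag{1.1}$$

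$$p_{i+1}=-g_{i+1}+\beta_ip_i,\qquad \beta_i=\|g_{i+1}\|^2/\|g_i\|^2. \tag{1.2}$$

The error of the $i$th search is measured by $\theta_i=\langle -g_{i+1},p_i\rangle/\|g_i\|^2$. In [11] a constant $0<c<1/\lambda$ is given, and a step is accepted when

$$\alpha_i\ge\delta_i=c\frac{\langle -g_i,p_i\rangle}{\|p_i\|^2},\qquad f(x_{i+1})\le f(x_i+\delta_ip_i),\qquad |\theta_i|\le\Theta. \tag{1.3}$$

A fixed $\Theta<1$ gives linear convergence, and a tolerance smaller than $\min\{1,\|p_i\|\}$ gives $n$-step quadratic convergence. Writing $\Phi(x)$ for the result of a cycle started at $x$, we ask at how many points $f$ or $g$ must be evaluated in order that

$$\|\Phi(x)-z\|\le h\|x-z\|^2\quad\text{for all $x$ near $z$}. \tag{1.4}$$

If the directions (1.2) may be changed, a quadratic can be minimized with about $n$ evaluations [1], [5], [9]; the method of [9] uses the value $f(z)$. Hence bounds that apply to all first-order methods, such as [15], cannot give our lower bound of $2n$. The negative results for conjugate gradients in [4] and [16] concern exact searches. On the positive side, the explicit step sizes of [19] ensure global convergence but not quadratic termination. Gay [7] obtained $2n$-step quadratic convergence without searches for Broyden's method, which stores a matrix.

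Section II obtains (1.4) from the directions (1.2) with $2n$ evaluations and no search. Section III proves that this number cannot be reduced, under assumptions stated there. Both sections use the following identity. If $f$ is quadratic with Hessian $A$, then $\alpha_iAp_i=g_{i+1}-g_i$, and so, for any nonzero step sizes,

$$Ag_i=-\frac{1}{\alpha_i}g_{i+1}+t_ig_i-\frac{\beta_{i-1}}{\alpha_{i-1}}g_{i-1},\qquad t_i=\frac1{\alpha_i}+\frac{\beta_{i-1}}{\alpha_{i-1}}. \tag{1.5}$$

Terms with index $-1$ are omitted throughout.

## II. A $2n$-Step Quadratically Convergent Implementation without One-Dimensional Search

Consider the step sizes

$$\alpha_0=c,\qquad \frac1{\alpha_i}=\frac1c-\frac{\beta_{i-1}}{\alpha_{i-1}},\quad i\ge1. \tag{2.1}$$

On a quadratic they turn out to be the exact steps for a problem of twice the dimension. The doubling device goes back to Golub and Varga [8], and Reid [17] used the simplification of the conjugate gradient coefficients on systems of the resulting form. Here these facts serve to remove the search from (1.1) and (1.2). Two lemmas on quadratics come first.

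*Lemma 2.1:* Let $f$ be quadratic with Hessian $A$, let $0<c<2/\lambda$, and set
$$\bar A=(2/c)I-A,\qquad \hat A=\operatorname{diag}(A,\bar A).$$
Let $\hat g_i,\hat p_i,\hat\alpha_i,\hat\beta_i$ be generated by (1.1) and (1.2) with exact search on a quadratic with Hessian $\hat A$ and initial gradient $\hat g_0=(g_0,g_0)$. Then (2.1) is well defined until the gradient vanishes, and its iterates satisfy

$$\hat g_i=(g_i,(-1)^ig_i),\qquad \hat\alpha_i=\alpha_i,\qquad\hat\beta_i=\beta_i. \tag{2.2}$$

If $c<1/\lambda$, then $c\le\alpha_i\le1/\mu$. $\square$

*Proof:* The matrix $\hat A$ is positive definite, so the $\hat\alpha_i$ are positive and the $\hat g_i$ are mutually orthogonal [18, ch. 6]. Suppose that $\hat g_j=(u_j,(-1)^ju_j)$ for $j\le i$. The inner product of (1.5), written for $\hat A$, with $\hat g_i$ gives

$$\hat t_i=\frac{\langle u_i,(A+\bar A)u_i\rangle}{2\|u_i\|^2}=\frac1c .$$

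The two diagonal blocks of $\hat A-c^{-1}I$ are negatives of each other. Hence $(\hat A-c^{-1}I)\hat g_i$ has the form $(u,(-1)^{i+1}u)$. So does $\hat g_{i-1}$, and therefore, by (1.5), so does $\hat g_{i+1}$. In particular $\hat\beta_i=\|u_{i+1}\|^2/\|u_i\|^2$. Thus the first blocks obey the recursions (1.1), (1.2), and (2.1) for $f$, which proves (2.2).

Positivity and (2.1) give $\alpha_i\ge c$. If $c<1/\lambda$, then $\hat A\ge\mu I$. Since $\|\hat p_i\|\ge\|\hat g_i\|$, we get $\alpha_i=\|\hat g_i\|^2/\langle\hat p_i,\hat A\hat p_i\rangle\le1/\mu$. Q.E.D.

*Lemma 2.2:* Let $f$ be quadratic and $0<c<1/\lambda$. As long as $g_i\ne0$, the steps (2.1) pass all the tests (1.3) with the fixed tolerance $\Theta=1-c\mu/2$, and

$$f(x_i)-f(x_{i+1})\ge\tfrac12c\|g_i\|^2. \qquad\square \tag{2.3}$$

*Proof:* We first show that

$$\langle g_i,\bar A^{-1}g_{i+1}\rangle\ge0. \tag{2.4}$$

Assume $g_{i+1}\ne0$. The matrix $H=c^{-1}I-A$ is positive definite. Evaluating the integral at each eigenvalue gives

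$$\bar A^{-1}=(c^{-1}I+H)^{-1}=\frac2\pi\int_0^\infty H(H^2+y^2I)^{-1}\frac{c\,dy}{1+c^2y^2}.$$

By (1.5), the nonzero $\hat g_j$, once normalized, form an orthonormal basis of an invariant subspace of $\operatorname{diag}(H,-H)$. In this basis that operator is a tridiagonal matrix $J$ with zero diagonal and positive off-diagonal entries. By (2.2), $\langle g_i,H(H^2+y^2I)^{-1}g_{i+1}\rangle$ is a positive multiple of the $(i,i+1)$ entry of

$$J(J^2+y^2I)^{-1}=\operatorname{Re}\,(J+\zeta I)^{-1},\qquad\zeta=y\sqrt{-1}.$$

By Cramer's rule, that entry of $(J+\zeta I)^{-1}$ is $-J_{i,i+1}D'D''/D$. Here $D=\det(J+\zeta I)$, and $D'$ and $D''$ are the principal minors on the indices less than $i$ and greater than $i+1$. A symmetric tridiagonal matrix with zero diagonal has a spectrum symmetric about zero, so each such determinant of order $l$ is a positive multiple of $\zeta^l$. The entry is therefore a positive multiple of $-\zeta^{-2}>0$, and (2.4) follows.

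By (2.2), the second block of $\hat p_i$ is $(-1)^{i+1}\bar A^{-1}(g_{i+1}+g_i)/\alpha_i$. Thus $\langle\hat g_{i+1},\hat p_i\rangle=0$ reads

$$\theta_i\|g_i\|^2=\langle g_{i+1},\bar A^{-1}(g_{i+1}+g_i)\rangle/\alpha_i\ge0.$$

If $g_{i+1}=0$, then $\theta_i=0$. Otherwise we combine $\langle-\hat g_{i+1},\hat p_{i+1}\rangle=2\|g_{i+1}\|^2$ with $\langle-g_{i+1},p_{i+1}\rangle=(1+\theta_i)\|g_{i+1}\|^2$ to obtain

$$(1-\theta_i)\|g_{i+1}\|^2=\langle g_{i+1},\bar A^{-1}(g_{i+1}+g_{i+2})\rangle/\alpha_{i+1}\ge\tfrac12c\mu\|g_{i+1}\|^2 .$$

Hence $0\le\theta_i\le1-c\mu/2$.

It follows that $\langle-g_i,p_i\rangle\ge\|g_i\|^2$, so $\|p_i\|\ge\|g_i\|$ and $0<\delta_i\le c\le\alpha_i$. Since $\theta_i\ge0$, the function $f(x_i+\alpha p_i)$ decreases on $[0,\alpha_i]$. This proves (1.3). Finally,

$$f(x_i)-f(x_{i+1})=\tfrac12\alpha_i\langle-g_i-g_{i+1},p_i\rangle\ge\tfrac12c\|g_i\|^2.$$

Q.E.D.

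In the next theorem a sequence that reaches $z$ is understood to remain there.

*Theorem 2.1—(Quadratic Functions):* Let $f$ be quadratic and let $\{x_i\}$ be generated by (1.1), (1.2), and (2.1).

1) If $0<c<2/\lambda$, then $x_{2n}=z$.

2) If $c=2/(\lambda+\mu)$, then
$$f(x_i)-f(z)\le4(\kappa+1)\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2i}(f(x_0)-f(z)).$$

3) If $0<c<1/\lambda$ and $x_k^*$ is the $k$th iterate obtained from $x_0$ with exact searches, then
$$f(x_{2k})-f(z)\le2(f(x_k^*)-f(z)).\qquad\square$$

*Proof:* Put

$$\mathcal E_i=\langle\hat g_i,\hat A^{-1}\hat g_i\rangle=\langle g_i,(A^{-1}+\bar A^{-1})g_i\rangle\ge2(f(x_i)-f(z)).$$

With exact searches, $\mathcal E_i$ is the minimum of $\langle S(\hat A)\hat g_0,\hat A^{-1}S(\hat A)\hat g_0\rangle$ over polynomials $S$ of degree at most $i$ with $S(0)=1$ [18, ch. 6]. This gives 1).

In case 2) the spectrum of $\hat A$ lies in $[\mu,\lambda]$ and $\mathcal E_0\le2(\kappa+1)(f(x_0)-f(z))$. The Chebyshev polynomial of that interval gives the bound.

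For 3), write $g(x_k^*)=R(A)g_0$, where $R(0)=1$, $\deg R\le k$, and the zeros of $R$ are Ritz values and so lie in $[\mu,\lambda]$. Take
$$S(t)=R(t)R(2/c-t)/R(2/c).$$
Then $S(\bar A)=S(A)$. For $t,\eta\in[\mu,\lambda]$ we have $0\le2/c-t-\eta\le2/c-\eta$, so $|S|\le|R|$ on $[\mu,\lambda]$. Since $\bar A^{-1}\le A^{-1}$, we obtain $\mathcal E_{2k}\le4(f(x_k^*)-f(z))$. Q.E.D.

An exact search on a quadratic costs two evaluations, one at a trial point and one at the interpolated minimum. Part 3) thus compares the two methods at equal cost, while part 2) obtains the Chebyshev factor with a single evaluation per iteration.

For general $f$ we fix $0<c<1/\lambda$ and define a cycle as follows. Perform (1.1), (1.2), and (2.1), and reset at $x_i$ as soon as one of these occurs:

- $i=2n$ or $g_i=0$;
- the value of $1/\alpha_i$ in (2.1) is not positive;
- $f(x_i+\alpha_ip_i)\ge f(x_i)$.

A cycle evaluates $f$ and $g$ at no more than $2n$ new points, and never at two new points on the same search line.

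*Theorem 2.2—($2n$-Step Quadratic Convergence):* For this cycle and every $x$,
$$f(\Phi(x))-f(z)\le(1-c\mu)(f(x)-f(z)).$$
If $Q$ is Lipschitz continuous near $z$, in particular if $f\in C^3$, then (1.4) holds for some $h$. $\square$

*Proof:* The first step lowers $f$ by at least $\frac12c\|g_0\|^2\ge c\mu(f(x_0)-f(z))$, and later accepted steps lower it further. This proves the first assertion.

For the second we compare the cycle with one on a quadratic, as in [3] and [11]. Let $e=\|x_0-z\|>0$ be small and $A=Q(z)$. Primes denote the quantities generated by (2.1) from $x_0$ on $\frac12\langle x-z,A(x-z)\rangle$. Put $r_i=\|g_i'\|$. By (2.3) and $\alpha_i'Ap_i'=g_{i+1}'-g_i'$,

$$r_i=O(e),\qquad r_{i+1}\le\sqrt\kappa\,r_i,\qquad\|p_i'\|=O(r_i). \tag{2.5}$$

Let $K$ be a large constant and $l$ the first index with $r_l<Ke^2$. Theorem 2.1 gives $l\le2n$. We show by induction that the cycle reaches $x_l$, and that

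$$x_i-x_i'=O(e^2)\quad(i\le l), \tag{2.6}$$

$$\alpha_i-\alpha_i'=O(e^2/r_i),\qquad p_i-p_i'=O(e^2)\quad(i<l). \tag{2.7}$$

The implied constants depend on $f$, $c$, and $n$, but not on $K$ once $K$ is large.

Let $i<l$, and assume (2.6) up to index $i$ and (2.7) below index $i$. Since $g(x)=A(x-z)+O(\|x-z\|^2)$, we have $g_i-g_i'=O(e^2)$. This gives (2.7) if $i=0$. If $i>0$, it gives, together with (2.5),

$$\beta_{i-1}=\beta_{i-1}'(1+O(e^2/r_i)),\qquad\alpha_{i-1}=\alpha_{i-1}'(1+O(e^2/r_i)).$$

Because $\beta_{i-1}'/\alpha_{i-1}'\le1/c$, it follows that $1/\alpha_i=1/\alpha_i'+O(e^2/r_i)$. Now $1/\alpha_i'\ge\mu$ and $e^2/r_i\le1/K$, so $\alpha_i$ is positive and satisfies (2.7). Also

$$(\beta_{i-1}-\beta_{i-1}')p_{i-1}'=O\!\left(\frac{r_i^2}{r_{i-1}^2}\,\frac{e^2}{r_i}\,r_{i-1}\right)=O(e^2),$$

and (1.2) gives the second part of (2.7).

Consequently $\alpha_ip_i-\alpha_i'p_i'=O(e^2)$. In the formula

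$$f(x_i+\alpha_ip_i)-f(x_i)=\int_0^1\langle g(x_i+s\alpha_ip_i),\alpha_ip_i\rangle\,ds,$$

both vectors differ by $O(e^2)$ from their primed counterparts, which are $O(r_i)$. By (2.3) the integral is at most $-\frac12cr_i^2+O(e^2r_i)$, which is negative for large $K$. The step is therefore accepted, and (2.6) holds at $i+1$.

With $K$ now fixed, $\|x_l-z\|\le r_l/\mu+O(e^2)=O(e^2)$. Since $f(\Phi(x_0))\le f(x_l)$, we conclude that $\|\Phi(x_0)-z\|\le\sqrt\kappa\|x_l-z\|=O(e^2)$. Q.E.D.

These steps do not become accurate as $z$ is approached: every cycle has $\theta_0\ge1-c\lambda$.

## III. Lower Bounds on the Number of Evaluations in a Cycle

In this section $f$ is a strictly convex quadratic with Hessian $A$.

*Definition:* A *search rule* is a deterministic procedure that conducts one cycle of (1.1) and (1.2). In iteration $i$ it evaluates $f$ and $g$ at finitely many trial points $x_i+\gamma p_i$, with $\gamma\ne0$ of either sign. It then accepts one of them as $x_{i+1}$ or ends the cycle. The cycle also ends if $g_i=0$. The result $\Phi(x_0)$ may be $x_0$ or any trial point. The data of the rule are the gradients and the differences of function values obtained in the current cycle. Its *cost* $N$ is the number of trial points, accepted ones included.

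A search rule is thus an iteration without memory in the sense of [13]. It may depend on $n$, $\mu$, and $\lambda$, and it need not decrease $f$.

Let $x_0,\dots,x_m=\Phi(x_0)$ be the chain of points leading to the result, the last one being regarded as accepted. Call iteration $k$ *blind* if $\alpha_k$ is its first trial step. If $m\ge n$ and exactly $B$ of the first $n$ iterations are blind, then

$$N\ge m+n-B. \tag{3.1}$$

The plan is to show that termination requires $m\ge n+B$, so that each evaluation saved in a search costs an extra iteration.

Suppose that $g_0,Ag_0,\dots,A^{n-1}g_0$ are independent, and orthonormalize them to $w_0,\dots,w_{n-1}$. In this basis $A$ is tridiagonal, with diagonal entries $a_0,\dots,a_{n-1}$ and off-diagonal entries $b_1,\dots,b_{n-1}>0$. For $k<n$, induction shows that $g_k$ and $p_k$ lie in the span of $w_0,\dots,w_k$, and that
$$\langle g_k,w_k\rangle=\|g_0\|\prod_{j<k}(-\alpha_jb_{j+1})\ne0.$$
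In particular, $g_m=0$ implies $m\ge n$.

A trial in iteration $k$ reveals only $Ap_k$, which does not involve $a_{k+1},\dots,a_{n-1}$. Hence the run up to and including the choice of the first trial step of iteration $k$ is independent of $a_k,\dots,a_{n-1}$. Moreover,

$$\rho_k:=\frac{\langle g_k,Ag_k\rangle}{\|g_k\|^2}=\omega_ka_k+\tilde\rho_k,\qquad \omega_k=\frac{\langle g_k,w_k\rangle^2}{\|g_k\|^2}=\prod_{j<k}\frac{\alpha_j^2b_{j+1}^2}{\beta_j}, \tag{3.2}$$

where $\tilde\rho_k$ is a rational expression in the coordinates of $g_k$, the $b_j$, and $a_0,\dots,a_{k-1}$.

Let $T$ be the symmetric tridiagonal $m\times m$ matrix with diagonal entries $t_i$ from (1.5) and off-diagonal entries $-\sqrt{\beta_i}/\alpha_i$. Put

$$s_k=t_k^2+\beta_{k-1}/\alpha_{k-1}^2+\beta_k/\alpha_k^2 .$$

The use of this matrix when the gradients are not orthogonal is familiar from rounding error analysis [10]. We need two lemmas about it.

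*Lemma 3.1:* Suppose that $g_m=0$, and let $M\ge m$ and $k<n$.

1) The $n$ distinct eigenvalues of $A$ are eigenvalues of $T$.

2) For each scalar $\sigma$, $\rho_k-\sigma\le M[(T-\sigma I)_+]_{kk}$, where the subscript $+$ denotes the positive part of a symmetric matrix.

3) If $\rho_k\ge4M|t_k|$, then $T$ has an eigenvalue $\eta$ with

$$\frac{\rho_k}{4M}<-\eta<\frac{4Ms_k}{\rho_k}. \tag{3.3}$$

The same statements hold over any real closed field. $\square$

*Proof:* Let $V$ have the columns $g_i/\|g_i\|$, $0\le i<m$. By (1.5), $AV=VT$. Since $V$ has rank $n$, the relation $TV^{\mathsf T}=V^{\mathsf T}A$ gives 1).

The matrix $G=V^{\mathsf T}V$ is positive semidefinite with trace $m$, so $0\le G\le MI$. It commutes with $T$ because $GT=V^{\mathsf T}AV$ is symmetric. Diagonalizing $G$ and $T$ together, we find

$$V^{\mathsf T}(A-\sigma I)V=G(T-\sigma I)\le M(T-\sigma I)_+ ,$$

whose $k$th diagonal entry is 2).

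Write $T=T_+-T_-$. Under the hypothesis of 3), part 2) gives $[T_-]_{kk}\ge3\rho_k/(4M)>0$. In particular $s_k=[T^2]_{kk}>0$. If no eigenvalue satisfied (3.3), every eigenvalue would obey

$$\max\{-\eta,0\}\le\frac{\rho_k}{4M}+\frac{\rho_k}{4Ms_k}\eta^2 .$$

This would give $[T_-]_{kk}\le\rho_k/(2M)$, a contradiction.

Besides ordered field arithmetic and square roots, we used only the spectral theorem for commuting symmetric matrices. It holds over every real closed field by the transfer principle [2, ch. 5]. Q.E.D.

Part 3) is useful when $a_k$ is very large, which the bound $A\le\lambda I$ forbids. The next lemma avoids this difficulty by changing the ordering of the numbers involved.

Let $F_0$ be a countable subfield of the reals containing $\|g_0\|$, the $b_j$, and the entries of the $w_j$. For $k\le n$ put $F_k=F_0(a_0,\dots,a_{k-1})$. Let $P_k$ be the smallest subfield of the reals that contains $F_k$ and is closed under square roots of sums of squares. Set $P_k=P_n$ for $k>n$.

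*Lemma 3.2:* Let $a_0,\dots,a_{n-1}$ be algebraically independent over $F_0$. Suppose that nonzero steps $\alpha_k\in P_{k+1}$ lead to a first vanishing gradient $g_m$. If $\alpha_k\in P_k$ for $B$ of the indices $k<n$, then $m\ge n+B$. $\square$

*Proof:* Give $F_0$ its usual ordering. Order $F_{k+1}=F_k(a_k)$ by declaring a rational function of $a_k$ positive when the ratio of its leading coefficients is positive. Then $a_k$ exceeds every element of $F_k$.

An ordering of a field extends to the field obtained by adjoining a square root of a positive element, and every ordered field has a real closure [2, ch. 1]. Nonzero sums of squares are positive in every ordering. Thus our ordering extends to $P_n$, and we work in the real closure of $P_n$. An element of $P_k$ is algebraic over $F_k$, so its absolute value is bounded by an element of $F_k$. Hence $a_k$ exceeds every element of $P_k$.

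In the new ordering $A$ is still positive definite, because its tridiagonal form is strictly diagonally dominant with positive diagonal. The recursions for $g_i$ and $p_i$ and the equation $g_m=0$ are identities in $P_n$ and do not depend on the ordering. Lemma 3.1 therefore applies with $M=m$.

By induction, the entries of $g_k$ and $p_k$ lie in $P_k$. Hence $\omega_k,\tilde\rho_k\in P_k$ and $\rho_k,s_k\in P_{k+1}$. Also $\omega_k>0$, since it is a nonzero square divided by a sum of squares. By (3.2), $\rho_k/(4m)$ exceeds every element of $P_k$.

If $\alpha_k\in P_k$, then $t_k\in P_k$, and (3.3) provides an eigenvalue $\eta_k$ of $T$. The number $-\eta_k$ exceeds every element of $P_k$ and is less than some element of $P_{k+1}$. These $B$ eigenvalues are therefore negative and distinct. Since $T$ also has $n$ positive eigenvalues, $m\ge n+B$. Q.E.D.

The first theorem allows any search rule but places no bound on the Hessian.

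*Theorem 3.1—(Termination):* No search rule returns $z$ at a cost less than $2n$ for all strictly convex quadratics on $E_n$ and all starting points. $\square$

*Proof:* Suppose that one does, and put $M=2n$. Fix the basis, take $g_0=w_0$ and all $b_j=1$, and choose $a_0,a_1,\dots,a_{n-1}>2$ in succession.

Once $a_0,\dots,a_{k-1}$ are chosen, the numbers $4Ms_j/\rho_j$ for $j<k$ are determined. So is the value that $|t_k|$ will have if iteration $k$ is blind. By (3.2) we can choose $a_k$ so that $\rho_k/(4M)$ exceeds all of these.

The intervals (3.3) of the blind iterations are then disjoint, so $T$ has at least $B$ negative and $n$ positive eigenvalues. Thus $m\ge n+B$, and (3.1) gives $N\ge2n$. Q.E.D.

*Definition:* A search rule is *arithmetic* if, on quadratics, it computes its trial steps and decisions from its data and finitely many real constants by a bounded number of additions, subtractions, multiplications, divisions, comparisons, and square roots of sums of squares.

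Rules built from a bounded number of backtracking, bisection, secant, and quadratic interpolation steps and from the tests (1.3) are arithmetic. So is the rule of Section II. Cubic interpolation may also be used, because its radicand is a perfect square on quadratic data. The constants may include $\mu$, $\lambda$, or any fixed approximation to $A$.

*Theorem 3.2—(Arithmetic Rules):* Let an arithmetic rule have cost at most $2n-1$. For Lebesgue almost every pair $(A,u)$, with $A$ positive definite and $u\in E_n$, the following hold.

1) If $g_0=u$, then $\Phi(x_0)\ne z$.

2) Let $g_0=\epsilon u$, and suppose that the steps leading to $\Phi(x_0)$ satisfy $1/L\le|\alpha_i|\le L$ for some $L$ and all small $\epsilon>0$. Then

$$\lim_{\epsilon\downarrow0}\frac{\|\Phi(x_0)-z\|}{\|x_0-z\|}>0.\qquad\square \tag{3.4}$$

*Proof:* Almost every pair $(A,u)$ has the tridiagonal form described above, with $u$ in place of $g_0$. Such pairs are the image of the parameters $(w_j)$, $\|u\|$, $(b_j)$, $(a_j)$ under a smooth map between manifolds of the same dimension $n(n+3)/2$. This map carries null sets to null sets.

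Let $F_0$ be generated by the constants of the rule and all these parameters except the $a_j$. There are only countably many nonzero polynomials over $F_0$, and each vanishes on a null set. By Fubini's theorem, the $a_j$ are algebraically independent over $F_0$ for almost every pair. Fix such a pair.

For 1), every number computed up to the first trial step of iteration $k$ lies in $P_k$, and every trial step of that iteration lies in $P_{k+1}$. If $g_m=0$, Lemma 3.2 and (3.1) give $N\ge2n$, contrary to hypothesis.

For 2), let $\mathcal L_k$ be the field of Laurent series in $\epsilon$ that have coefficients in $P_k$, have finitely many negative powers, and converge for small $\epsilon>0$. A nonzero sum of squares in $\mathcal L_k$ has the form $s\epsilon^{2j}(1+O(\epsilon))$, where $s\ne0$ is a sum of squares in $P_k$. By the binomial series its square root belongs to $\mathcal L_k$. Each element of $\mathcal L_k$ has constant sign for small $\epsilon>0$.

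Induction over the bounded number of operations now shows that the rule makes the same decisions for all small $\epsilon$. Thus $m$ and the set of blind iterations are fixed. Moreover $\alpha_k(\epsilon)\in\mathcal L_{k+1}$, and $\alpha_k(\epsilon)\in\mathcal L_k$ if iteration $k$ is blind. By the bounds on the steps, $\alpha_k(\epsilon)$ tends to its constant term $\alpha_k^\circ\ne0$. This lies in $P_{k+1}$, and in $P_k$ for a blind iteration.

Let $g_i^\circ$ be the gradients generated from $u$ by the steps $\alpha_i^\circ$. If one of $g_1^\circ,\dots,g_m^\circ$ vanished, Lemma 3.2 and (3.1) would again give $N\ge2n$. So none vanishes, and by homogeneity and continuity $g_m/\epsilon\to g_m^\circ$. The limit in (3.4) equals $\|A^{-1}g_m^\circ\|/\|A^{-1}u\|>0$. Q.E.D.

Steps that pass the tests (1.3) with a tolerance $\Theta<1$ satisfy the bounds in part 2), by [11, Lemma 2.1 and (2.13)]. The steps of Section II satisfy them on quadratics by Lemma 2.1. The matrices with spectrum in $(\mu,\lambda)$ form a nonempty open set, so Theorems 2.2 and 3.2 have the following consequence.

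*Corollary 3.1:* Let $0<\mu<\lambda$, and consider the arithmetic rules whose step sizes, on each quadratic with spectrum in $[\mu,\lambda]$, are bounded away from zero and infinity near $z$. The least cost at which such a rule achieves (1.4) for every $f\in C^3$ with $\mu I\le Q\le\lambda I$ is exactly $2n$. This remains true if (1.4) is weakened to $\|\Phi(x)-z\|=o(\|x-z\|)$. $\square$

For an $n$-step estimate, the kind proved in [11], neither restriction on the rule is needed.

*Theorem 3.3—($n$-Step Convergence):* Let $0<\mu<\lambda$. Suppose that a search rule performs at most $n$ iterations and satisfies $\|\Phi(x)-z\|=o(\|x-z\|)$ on every quadratic with spectrum in $[\mu,\lambda]$. Then there are such a quadratic and a sequence of starting points tending to $z$ for which the rule performs $n$ iterations and makes at least two evaluations in each. $\square$

*Proof:* Define

$$D_0=2,\qquad\tau_k=2n(D_k+2)D_k^{2k},\qquad D_{k+1}=\tau_k+2,$$

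and put $a=(\lambda+\mu)/2$ and $d=(\lambda-\mu)/(2D_n)$. In a fixed basis consider the $2^n$ tridiagonal matrices with all $b_j=d$ and $a_k\in\{a,a+\tau_kd\}$. Their spectra lie in $[\mu,\lambda]$. Start from $g_0=\epsilon w_0$.

By (1.5), $g_m=R(A)g_0$, where $R$ is the characteristic polynomial of $T$, normalized by $R(0)=1$. The vector $w_0$ has a nonzero component along every eigenvector of $A$. The hypothesis therefore makes $R$ tend to zero at all $n$ eigenvalues as $\epsilon\to0$. Since $\deg R\le n$, it follows that $m=n$ for small $\epsilon$ and that the eigenvalues of $T$ tend to those of $A$.

The numbers $1/\alpha_i$ are the pivots of Gaussian elimination on the positive definite matrix $T$, so they lie between its extreme eigenvalues. Hence we can choose one sequence $\epsilon\to0$ along which, for each of the $2^n$ matrices, the steps have positive limits and the set of blind iterations is constant. From now on all quantities refer to the limiting steps, started from $w_0$. These give $g_n=0$, so $T$ and $A$ have the same spectrum.

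Fix $a_0,\dots,a_{k-1}$. Let $A^0$ and $A^1$ have $a_k=a$ and $a_k=a+\tau_kd$, respectively, and all later diagonal entries equal to $a$. We claim that iteration $k$ is not blind for both. If it were, the two runs would share $g_k$, $\omega_k$, and $t_k$.

In the run on $A^0$ we have $\|T-aI\|=\|A^0-aI\|\le D_kd$. This bounds every entry of $T-aI$, and with (3.2) it gives

$$t_k\le a+D_kd,\qquad\omega_k\ge D_k^{-2k}.$$

Put $\sigma=a-2d$, so that $A^1\ge A^0\ge\sigma I$. In the run on $A^1$ we have $T\ge\sigma I$, and part 2) of Lemma 3.1 gives

$$\omega_k\tau_kd\le\rho_k-\sigma\le n(t_k-\sigma)\le n(D_k+2)d.$$

This contradicts the definition of $\tau_k$ and proves the claim.

Whether iteration $k$ is blind depends only on $a_0,\dots,a_k$. We can therefore choose these entries in succession so that no iteration is blind. Q.E.D.

## IV. Conclusion

Given an upper bound on the Hessian, the trial steps of the Fletcher–Reeves reset method can be removed entirely. The recursion (2.1) retains global convergence and squares the error in at most $2n$ iterations, although its steps remain inaccurate. For arithmetic rules with step sizes bounded away from zero and infinity, no division of effort between searches and iterations brings the total below $2n$ evaluations. Since other directions minimize a quadratic with about $n$ evaluations, the factor of two is due to the directions (1.2).

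The lower bounds concern the behavior of one cycle over starting points near $z$. They do not exclude fast convergence along particular trajectories, and they do not cover rules that carry curvature information across a reset. For cycles longer than $n$ with known Hessian bounds, we have not determined whether the two restrictions in Corollary 3.1 can be dropped. The proofs also use the Fletcher–Reeves formula in an essential way, because it is what makes $T$ symmetric when the gradients are scaled to unit length. The corresponding question for the Polak–Ribière method is not settled here.
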